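# The excursion process: moving a curve of measures on the line by the longest possible jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A curve of probability measures on the real line with finite $L^1$ Wasserstein length is in general represented by many processes of least expected variation. We ask which of them are selected by strictly concave costs. For every such curve, the selected processes are those with one explicit jump intensity, built from the excursions of the lower semicontinuous envelope of the flux. This determines which curves can be moved by jumps alone. If the curve also has finite length in total variation, exactly one selected process is Markov. It is the limit of chains of Juillet's excursion couplings when the densities have an integrable time derivative. The last two statements fail under slightly weaker assumptions.

---

Juillet [Ju19] singled out one solution of Monge's problem on the line, the *excursion coupling*, by approaching the distance with strictly concave costs. We ask what these costs select when the two marginals are replaced by a curve of marginals.

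**Definition 0.1.** A *cost* is a continuous, concave, nondecreasing function $c\not\equiv0$ on $[0,\infty[$ with $c(0)=0$. Let $W_c(\mu,\nu)$ be the least value of $\int c(|y-x|)\,d\pi$ over the couplings $\pi$ of $\mu$ and $\nu$. For a family $(\mu_t)_{t\in[0,1]}$ in $\mathcal P_1(\mathbf R)$ and a path $X$, put
$$L_c=\sup_R\sum_kW_c(\mu_{t_{k-1}},\mu_{t_k}),\qquad V_c(X)=\sup_R\sum_kc(|X_{t_k}-X_{t_{k-1}}|),$$
where $R=\{0=t_0<\dots<t_n=1\}$ runs over the partitions. We write $L_c(s,t)$ for the length over $[s,t]$. An index $p\in]0,1]$ stands for $c(\ell)=\ell^p$, and the index $0$ for the function $\mathbf 1_{\ell>0}$.

A *curve* is a family with $L_1<\infty$ that is right-continuous for $W_1$ and continuous at $t=1$. A *lift* is the law $P$ of a càdlàg process with $X_t\sim\mu_t$ for all $t$. It is *$c$-optimal* if $\mathbb EV_c=L_c<\infty$, *optimal* if it is $1$-optimal, and *pure jump* if $V_1=\sum_t|\Delta X_t|<\infty$ almost surely. Its *jump intensity* is
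$$N_P=\mathbb E\sum_{t:\,\Delta X_t\ne0}\delta_{(t,X_{t-},X_t)}.$$

Unless otherwise stated, lifts converge in the sense of finite-dimensional laws. We write $\lambda$ for Lebesgue measure and $\|\cdot\|$ for the total variation norm, so that $W_0(\mu,\nu)=\frac12\|\mu-\nu\|$.

Every lift satisfies $\mathbb EV_c\ge L_c$, on $[0,1]$ and on each subinterval. Abedi, Li and Schultz [ALS24, Theorem 3.3] proved that over any complete separable metric space, a curve has a lift whose expected variation equals its length. We apply this to the metric $c(|y-x|)$:
$$\text{if $c$ is a cost and }L_c<\infty,\text{ then a $c$-optimal lift exists.}\tag{0.1}$$

The following is known, according to the exponent.

* For $p>1$ the relevant plan is the quantile coupling. Its continuous-time version is the Markov-quantile process of Boubel and Juillet [BJ18, BJ21], a limit of chains of quantile couplings.
* For $p=1$, curves are described by optimal lifts and by a measure-valued flux [ALS24, ARS25, ALS26]. Optimal lifts are far from unique. If $\mu_t$ is the law of $Z+t$, every nondecreasing lift is optimal.
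* For $p\to1^-$, the results we know of concern two marginals. Kanoria [Ka26] extended Juillet's theorem to $\mathbf R^n$ and to other concave costs. Nutz and Wang [NW20] studied the same coupling for stochastically ordered marginals.

Gluing excursion couplings along fine partitions does not answer our question in general (Example 6.2). The answer comes from the flux $J_t=-\partial_tF_t$, where $F_t$ is the distribution function of $\mu_t$. Replace the positive and negative parts of the measure $J_t$ by the largest lower semicontinuous functions below them, and let each excursion of these functions above each level be a jump. This gives the *excursion intensity* $\mathcal N$, defined precisely in Section 1.

**Main Theorem.** *Let $(\mu_t)$ be a curve. Let $c$ be a strictly concave cost with $\mathbb EV_c<\infty$ for some optimal lift, which is automatic if $c'(0)<\infty$. For an optimal lift $P$, these three properties are equivalent.*

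1. *(Secondary problem) $P$ minimizes $\mathbb EV_c$ among optimal lifts.*
2. *(Longest jumps) For all $s<t$ and $a<b$, $P$ maximizes among optimal lifts the expected number of jumps over $[a,b]$ during $]s,t]$.*
3. *(Excursion intensity) $N_P=\mathcal N$.*

*Every curve has such lifts, which we call* excursion lifts. *If $L_q<\infty$ for some $q\in]0,1[$, every sequence of $p_n$-optimal lifts with $p_n\to1^-$ has a subsequence converging to an excursion lift.*

**Corollary 0.2.** *Let $(\mu_t)$ be a curve.*

1. *It has an optimal pure jump lift if and only if $J_t^+$ and $J_t^-$ have lower semicontinuous densities for almost every $t$.*
2. *It has a pure jump lift with $\mathbb EV_1<\infty$ if and only if $J_t\ll\lambda$ for almost every $t$. The infimum of $\mathbb EV_1$ over these lifts is then $L_1$.*

For instance, the laws of $Z+t$ are the marginals of a nondecreasing pure jump process exactly when $Z$ has a lower semicontinuous density. If $Z$ is uniform on a Cantor set of positive measure, all nondecreasing lifts are continuous. Yet there are pure jump lifts with $\mathbb EV_1$ arbitrarily close to $1$.

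When $L_0<\infty$, all of Juillet's characterizations carry over and uniqueness is restored. Call a set of pairs $(x,y)$ *monotone* if it satisfies [Ju19, Definition 0.3]: its arches do not cross, none ends where another starts, and nested arches have the same orientation.

**Theorem 0.3.** *Let $(\mu_t)$ be a curve with $L_0<\infty$. For a lift $P$, these three properties are equivalent.*

1. *($L^{1^-}$ limit) $P$ is a limit of $p_n$-optimal lifts with $p_n\to1^-$.*
2. *(Monotonicity) $P$ is pure jump, $N_P$ is finite, and almost every time section of $N_P$ is concentrated on a monotone set.*
3. *$P$ is an excursion lift.*

*Exactly one excursion lift is Markov. We call it the* excursion process. *Markov $p$-optimal lifts exist for every $p\in]0,1[$, and any choice of them converges in total variation to the excursion process as $p\to1^-$.*

For a partition $R$, the *excursion chain* is the Markov chain whose law at $(t_{k-1},t_k)$ is the excursion coupling of $\mu_{t_{k-1}}$ and $\mu_{t_k}$. We take it constant on each $[t_{k-1},t_k[$.

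**Theorem 0.4.** *Let $(\mu_t)$ be a curve with $\mu_t=\rho_tm$, where $m$ is $\sigma$-finite, $\rho_t=\rho_0+\int_0^t\dot\rho_s\,ds$ and $\dot\rho\in L^1(dt\otimes m)$. Then the excursion chains converge to the excursion process as the mesh of $R$ tends to $0$.*

Section 1 defines $\mathcal N$ and Section 2 contains the basic estimates. The Main Theorem and its corollary are proved in Section 3, Theorem 0.3 in Section 4 and Theorem 0.4 in Section 5. Section 6 gives examples and comments.

## 1. Definition of the excursion intensity

### 1.1. Variations and flux

For a càdlàg path, $V_c$ is the increasing limit of the sums along dyadic partitions. As the path is bounded, $V_c<\infty$ implies $V_1<\infty$. In that case let $X^{\rm cont}$ be its continuous part. Write $V^r$ for the variation with cost $\ell\wedge r$. The dyadic sums $\sum_k(|X_{t_k}-X_{t_{k-1}}|-r)^+$ converge to $\sum_t(|\Delta X_t|-r)^+$, so
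$$V^r=V_1-\sum_t(|\Delta X_t|-r)^+.\tag{1.1}$$

Every cost has the form $c(\ell)=\alpha\ell+\int(\ell\wedge r)\,\kappa(dr)$, with $\alpha\ge0$ and $\kappa=-c''$. It is strictly concave exactly when $\kappa$ has full support in $]0,\infty[$. By monotone convergence,
$$V_c=\alpha V_1+\int V^r\,\kappa(dr)=c'(0)\,V_1(X^{\rm cont})+\sum_tc(|\Delta X_t|),\tag{1.2}$$
with the convention $\infty\cdot0=0$. In particular, $c$-optimal lifts are pure jump when $c'(0)=\infty$.

A path of finite variation has upward and downward crossing measures $U^\pm$ on $]0,1]\times\mathbf R$, given by
$$\int g\,dU^\pm=\int g(t,X_t)\,(dX^{\rm cont}_t)^\pm+\sum_{\pm\Delta X_t>0}\ \int_{X_{t-}\wedge X_t}^{X_{t-}\vee X_t}g(t,z)\,dz .$$
Their masses add up to $V_1$. The next statement is a one-dimensional form of the flux constructions in [ARS25, ALS26].

**Proposition 1.1.** *There is a unique finite signed measure $J$ on $]0,1]\times\mathbf R$ such that $J(]s,t]\times B)=\int_B(F_s-F_t)\,d\lambda$, and $\|J\|=L_1$. If a lift has $\mathbb EV_c<\infty$ for some cost, then $J=\mathbb EU^+-\mathbb EU^-$ on bounded sets. This lift is optimal if and only if $\mathbb EU^\pm=J^\pm$.*

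*Proof.* The mass of $U^\pm$ on $]0,1]\times[-A,A]$ is at most $V^{2A}$, which is at most a constant times $V_c$. For $u\in C^1$ with $u'$ compactly supported, the chain rule gives
$$u(X_t)-u(X_s)=\int_{]s,t]\times\mathbf R}u'(z)\,d(U^+-U^-).$$
The left side has expectation $\int u'(F_s-F_t)\,d\lambda$. So $\mathbb EU^+-\mathbb EU^-$ has the required values on rectangles, and these values determine it. An optimal lift now gives the existence of $J$ and $\|J\|\le L_1$. The reverse inequality follows from $W_1(\mu_s,\mu_t)=\int|F_s-F_t|\,d\lambda$. The last claim is the minimality of the Jordan decomposition. ∎

We write $J=\tau(dt)J_t(dz)$ and $N_P=\tau(dt)N_t(dx,dy)$. Here $\tau$ is any finite measure with respect to which the time marginals of $|J|$ and of the intensities under consideration are absolutely continuous. "Almost every $t$" refers to $\tau$. All our constructions are positively homogeneous in $J_t$, so the choice of $\tau$ does not matter.

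### 1.2. Measures on arches

An *arch* is a pair $(x,y)$ with $x\neq y$. Its length is $\ell=|y-x|$. An *arch measure* is a positive measure $M$ on arches with $\int(\ell\wedge1)\,dM<\infty$. For $a\le b$, the arches that pass over $[a,b]$ upwards and downwards form the sets
$$C^+_{a,b}=\{x<a,\ b<y\},\qquad C^-_{a,b}=\{y<a,\ b<x\}.$$
These sets form a generating $\pi$-system, and $C^\pm_{a',b'}$ increases to $C^\pm_{a,b}$ as $a'\uparrow a$ and $b'\downarrow b$. Hence $M$ is determined by the numbers $M(C^\pm_{a,b})$ for a dense set of pairs $a<b$.

The functions $f^\pm_M(z)=M(C^\pm_{z,z})$ are lower semicontinuous and locally integrable. The sets $\{f_M^\pm>h\}$, $h>0$, have finite measure. We call $f_M=f_M^+-f_M^-$ the *flux* of $M$. Fubini's theorem gives
$$\int(\ell-r)^+dM=\sum_\pm\int M(C^\pm_{a,a+r})\,da,\qquad \int(\ell\wedge r)\,dM=\sum_\pm\int\big[f^\pm_M(a)-M(C^\pm_{a,a+r})\big]\,da.\tag{1.3}$$

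Conversely, let $f^\pm:\mathbf R\to[0,\infty]$ be lower semicontinuous, with $\lambda\{f^\pm>h\}<\infty$ for $h>0$. For each $h>0$, put a unit mass on the upward arch over each component of $\{f^+>h\}$ and on the downward arch over each component of $\{f^->h\}$. Integrating with respect to $dh$ gives a measure $\operatorname{Exc}(f^+,f^-)$, and
$$\operatorname{Exc}(f^+,f^-)(C^\pm_{a,b})=\min_{[a,b]}f^\pm.\tag{1.4}$$

The *envelope* of a positive Radon measure $K$ on $\mathbf R$ is
$$K_*(z)=\sup\{h\ge0:\ K\ge h\lambda\text{ on a neighbourhood of }z\}.$$
It is lower semicontinuous, and $K_*\lambda\le K$ because countably many neighbourhoods suffice. Every lower semicontinuous $f\geq0$ with $f\lambda\le K$ satisfies $f\le K_*$ *at every point*. For a signed measure $K$ we put $\operatorname{Exc}(K)=\operatorname{Exc}((K^+)_*,(K^-)_*)$. We identify a function $f$ with the measure $f\lambda$.

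**Definition 1.2.** The *excursion intensity* of the curve is $\mathcal N=\tau(dt)\operatorname{Exc}(J_t)(dx,dy)$.

Measurability in $t$ follows from (1.4). Indeed, $\min_{[a,b]}K_*$ is the limit as $\varepsilon\to0$ of the infimum of $K(I)/\lambda(I)$ over the rational intervals $I\subset]a-\varepsilon,b+\varepsilon[$.

**Remark 1.3.** Let $f=F_\mu-F_\nu$, where $\mu$ and $\nu$ have the same finite mass. By [Ju19, Theorem 1.1 and Proposition 3.2], almost every level has finitely many excursions, with disjoint closures, and $\operatorname{Exc}(f)$ is the off-diagonal part of the excursion coupling. It is a plan from $(\mu-\nu)^+$ to $(\mu-\nu)^-$, so its mass is half the total variation $TV(f)$.

## 2. Bounds on the jumps of a lift and on the length of a curve

We first bound the jumps of any optimal lift. Put
$$v(r)=L_1-\int(\ell-r)^+\,d\mathcal N .$$

**Proposition 2.1.** *Let $P$ be optimal. For almost every $t$ and all $a\le b$,*
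$$N_t(C^\pm_{a,b})\le\operatorname{Exc}(J_t)(C^\pm_{a,b}).\tag{2.1}$$
*Moreover $\mathbb EV^r\ge v(r)$ for all $r>0$. Equality holds for a dense set of $r$ if and only if $N_P=\mathcal N$.*

*Proof.* The jumps contribute $\tau(dt)f^\pm_{N_t}(z)\,dz$ to $\mathbb EU^\pm=J^\pm$. So for almost every $t$ we have $f_{N_t}^\pm\lambda\le J_t^\pm$, and hence $f^\pm_{N_t}\le(J_t^\pm)_*$ everywhere. Since $N_t(C^\pm_{a,b})\le\min_{[a,b]}f^\pm_{N_t}$, (2.1) follows from (1.4).

By (1.1) and (1.3),
$$\mathbb EV^r-v(r)=\sum_\pm\iint\big[\operatorname{Exc}(J_t)(C^\pm_{a,a+r})-N_t(C^\pm_{a,a+r})\big]\,da\,\tau(dt)\ge0.$$
This is continuous in $r$. If it vanishes on a dense set, the integrand vanishes for almost every $(t,a,r)$. Then $N_t=\operatorname{Exc}(J_t)$ for almost every $t$. The converse is clear. ∎

To show that the bound is attained, we will compare lengths instead of constructing paths. Call $u$ a *test function* for $c$ if $u\in C^1$, $u'$ has compact support and $|u(y)-u(x)|\le c(|y-x|)$. For a finite signed measure $K$, let $D_c(K)$ be the supremum of $\int u'\,dK$ over the test functions. It is lower semicontinuous for vague convergence, hence measurable.

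**Lemma 2.2.** *We have $L_c\le\int D_c(J_t)\,\tau(dt)$. For every arch measure $M$,*
$$D_c(K)\le\int c(\ell)\,dM+c'(0)\,\|K-f_M\lambda\|.$$

*Proof.* By Kantorovich–Rubinstein duality, $W_c(\mu_s,\mu_t)$ is the supremum of $\int u\,d(\mu_t-\mu_s)$ over all $u$ with $|u(y)-u(x)|\le c(|y-x|)$. Test functions suffice: compose $u$ with the projection onto $[-A,A]$ and mollify. For a test function this integral is $\int_{]s,t]\times\mathbf R}u'\,dJ$, which gives the first claim. The second follows from $\int u'f_M\,d\lambda=\int(u(y)-u(x))\,dM$ and $|u'|\le c'(0)$. ∎

**Lemma 2.3 (Compactness).** *Let $c$ be a cost with $L_c<\infty$. Suppose that the lifts $P_n$ satisfy*
$$\limsup_n\mathbb E_n\big[c(|X_t-X_s|)\wedge r\big]\le L_c(s,t)\qquad\text{for all }s<t\text{ and }r>0.$$
*Then a subsequence converges to a $c$-optimal lift.*

*Proof.* The marginals are fixed. So along a subsequence the process restricted to dyadic times converges in law to some $Y$, with $\mathbb E\,c(|Y_t-Y_s|)\le L_c(s,t)$. Since length is additive, the expected $c$-variation of $Y$ is at most $L_c$. In particular $Y$ has one-sided limits.

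The curve is right-continuous for $W_c\le c(W_1)$, so $L_c(s,t)\to0$ as $t\downarrow s$. Therefore the right limits of $Y$ extend $Y$ and define a $c$-optimal lift. For the same reason, the hypothesis lets us approximate $X_s$ in probability by its values at dyadic times, uniformly for large $n$. So the convergence holds at all times. ∎

We will also use that $P\mapsto\mathbb E_PV_c(\theta\circ X)$ is lower semicontinuous for every cost $c$ and every continuous $\theta:\mathbf R\to\mathbf R$. Indeed, it is the supremum of the expected dyadic sums.

## 3. Proof of the Main Theorem and of its corollary

### 3.1. The secondary problem

**Existence.** We perturb the cost, as is usual for secondary transport problems [AP03]. Let $e(\ell)=1-\exp(-\ell)=\int_0^\infty(\ell\wedge r)\exp(-r)\,dr$, and put
$$\Phi=\int_0^\infty v(r)\exp(-r)\,dr=L_1-\int\ell\,d\mathcal N+\int e(\ell)\,d\mathcal N .$$
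Apply Lemma 2.2 to the cost $c_\varepsilon(\ell)=\ell+\varepsilon e(\ell)$ and to $M=\operatorname{Exc}(J_t)$. Since $\|J_t-f_M\lambda\|=\|J_t\|-\int\ell\,dM$, we obtain
$$L_{c_\varepsilon}\le\int c_\varepsilon(\ell)\,d\mathcal N+(1+\varepsilon)\Big(L_1-\int\ell\,d\mathcal N\Big)=L_1+\varepsilon\Phi .$$

By (0.1) there is a lift $P_\varepsilon$ with $\mathbb E_\varepsilon V_1+\varepsilon\,\mathbb E_\varepsilon V_e\le L_1+\varepsilon\Phi$. On every time interval its expected variation is at least the length of the curve. Hence
$$\mathbb E_\varepsilon V_e\le\Phi,\qquad\mathbb E_\varepsilon|X_t-X_s|\le L_1(s,t)+\varepsilon\Phi .$$
Let $\varepsilon\to0$. Lemma 2.3 and lower semicontinuity give an optimal lift $P$ with $\mathbb EV_e\le\Phi$. By (1.2), this says
$$\int_0^\infty\big(\mathbb EV^r-v(r)\big)\exp(-r)\,dr\le0.$$
Proposition 2.1 then yields $N_P=\mathcal N$.

**The equivalences.** For an optimal lift, $\mathbb EV_c=\alpha L_1+\int\mathbb EV^r\kappa(dr)$. By Proposition 2.1 and existence, the minimum of this quantity is $\alpha L_1+\int v\,d\kappa$. It is finite by assumption. So it is attained exactly when $\mathbb EV^r=v(r)$ for $\kappa$-almost every $r$. As $\kappa$ has full support, this proves $1\Leftrightarrow3$.

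Inequality (2.1) gives $3\Rightarrow2$. If 2 holds, comparison with a lift of intensity $\mathcal N$ and (1.3) give $\mathbb EV^r=v(r)$ for every $r$. Thus $2\Rightarrow3$.

### 3.2. The limit $p\to1^-$

For $p\in]0,1[$, call an arch measure $M$ with integrable flux *$p$-minimal* if $\int\ell^p\,dM=D_p(f_M)<\infty$. By Lemma 2.2, no arch measure with the same flux has smaller cost. We show that $p$-optimal lifts satisfy the reverse of (2.1).

**Lemma 3.1.** *Let $P$ be $p$-optimal, with $p\in]0,1[$. For almost every $t$, $N_t$ is $p$-minimal with flux $J_t$, and $N_t(C^\pm_{a,b})\ge\operatorname{Exc}(J_t)(C^\pm_{a,b})$ for all $a\le b$.*

*Proof.* The lift is pure jump, so $f_{N_t}=J_t$ by Proposition 1.1. Lemma 2.2 gives
$$L_p\le\int D_p(J_t)\,\tau(dt)\le\int\ell^p\,dN_P=L_p.$$
This proves minimality for almost every $t$.

Fix such a $t$. Put $M=N_t$, $g^\pm=(f_M^\pm\lambda)_*$ and $M'=\operatorname{Exc}(g^+,g^-)$. Then $g^\pm\ge f_M^\pm$ everywhere, with equality almost everywhere. So $M'$ has the same flux as $M$, and $M'(C^\pm_{a,b})\ge M(C^\pm_{a,b})$. By the second formula in (1.3),
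$$\int(\ell\wedge r)\,dM'\le\int(\ell\wedge r)\,dM\qquad\text{for all }r.$$
Since $\ell^p=p(1-p)\int_0^\infty(\ell\wedge r)r^{p-2}dr$, minimality forces equality for almost every $r$. Hence $M=M'$. Finally $f_M^\pm\lambda\ge J_t^\pm$, so $g^\pm\ge(J_t^\pm)_*$, and (1.4) concludes. ∎

**Lemma 3.2.** *If $L_q<\infty$ for some $q\in]0,1[$, then $L_p<\infty$ for $q<p<1$, and $\limsup_{p\to1^-}L_p(s,t)\le L_1(s,t)$.*

*Proof.* Let $\Lambda>1$ and let $u$ be $p$-Hölder with constant $1$. The function $\tilde u(x)=\inf_z(u(x+z)+\Lambda|z|)$ is $\Lambda$-Lipschitz and $p$-Hölder with constant $1$. Moreover
$$0\le u-\tilde u\le\sup_\ell(\ell^p-\Lambda\ell)\le\eta:=\Lambda^{-p/(1-p)}.$$
So the increments of $u-\tilde u$ over a distance $\ell$ are at most $\min(2\ell^p,\eta)\le2\eta^{1-q/p}\ell^q$. By duality, $W_p\le\Lambda W_1+2\eta^{1-q/p}W_q$, and the same inequality holds for lengths. Let $p\to1$, so that $\eta\to0$, and then let $\Lambda\to1$. ∎

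**End of the proof of the Main Theorem.** Let $P_n$ be $p_n$-optimal. Since $\ell\wedge r\le r^{1-p}\ell^p$, we have
$$\mathbb E_n[|X_t-X_s|\wedge r]\le r^{1-p_n}L_{p_n}(s,t).$$
By Lemmas 3.2 and 2.3, a subsequence converges to an optimal lift $P$.

Let $\theta$ be the projection onto $[-A,A]$, with $2A>r$. Then $V_1(\theta\circ X)\le(2A)^{1-p}V_p(X)$. Formula (1.1) for $\theta\circ X$ and Lemma 3.1 give
$$\mathbb E_nV^r(\theta\circ X)\le(2A)^{1-p_n}L_{p_n}-\sum_\pm\int_{-A}^{A-r}\mathcal N\big(]0,1]\times C^\pm_{a,a+r}\big)\,da .$$
Let $n\to\infty$, using lower semicontinuity, and then let $A\to\infty$. We obtain $\mathbb E_PV^r\le v(r)$ for all $r$. By Proposition 2.1, $N_P=\mathcal N$. ∎

**Proof of Corollary 0.2.** For an optimal lift, $\mathbb EV_1(X^{\rm cont})=L_1-\int\ell\,dN_P$. By (2.1) and the existence of excursion lifts, the least value of this quantity is
$$L_1-\int\ell\,d\mathcal N=\sum_\pm\int\big\|J_t^\pm-(J_t^\pm)_*\lambda\big\|\,\tau(dt).$$
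This proves the first statement.

In the second, necessity follows from $J_t=f_{N_t}$. Conversely, suppose that $J$ has a density with respect to $\tau\otimes\lambda$. Since step functions are dense in $L^1$, this density can be written $\sum_i\alpha_i\mathbf 1_{B_i}(t)\mathbf 1_{I_i}(z)$, with bounded intervals $I_i$ and
$$\sum_i|\alpha_i|\,\tau(B_i)\,\lambda(I_i)\le L_1+\varepsilon.$$
Let $M_t$ give mass $|\alpha_i|\mathbf 1_{B_i}(t)$ to the arch over $I_i$, oriented by the sign of $\alpha_i$. Its flux is $J_t$. For $k\ge1$ choose $r_k\in]0,2^{-k}]$ with $\iint(\ell\wedge r_k)\,dM_t\,d\tau\le2^{-k}\varepsilon$.

The cost $c(\ell)=\ell+\sum_k\ell\wedge r_k$ has $c'(0)=\infty$, and $L_c\le L_1+2\varepsilon$ by Lemma 2.2. A $c$-optimal lift is therefore pure jump, with $\mathbb EV_1\le L_1+2\varepsilon$. ∎

## 4. Curves of finite $L^0$ length and the excursion process

In this section $L_0<\infty$. The excursion coupling is optimal for both $W_0$ and $W_1$. Hence $W_p\le W_0+W_1$, and all the lengths $L_p$ are finite.

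**Lemma 4.1.** *For almost every $t$, $J_t$ is a function of bounded variation. Excursion lifts are pure jump, and $\|\mathcal N\|=L_0$.*

*Proof.* The $\tau$-average of $J_\cdot$ over a dyadic interval $]s,s']$ is the function $(F_s-F_{s'})/\tau(]s,s'])$. Its total variation is $\|\mu_s-\mu_{s'}\|/\tau(]s,s'])$. By martingale convergence, the averages over the dyadic intervals containing $t$ converge vaguely to $J_t$ for almost every $t$. Lower semicontinuity and Fatou's lemma give $\int TV(J_t)\,d\tau\le2L_0$.

So $\|\mathcal N\|\le L_0$ by Remark 1.3. Also $(J^\pm_t)_*=J^\pm_t$ almost everywhere, so excursion lifts are pure jump. They satisfy $\|\mathcal N\|=\mathbb EV_0\ge L_0$. ∎

### 4.1. Decomposition into levels for $p<1$

For finitely many points, it is classical that a non-crossing matching splits into independent levels; see [Mc99] and [Bu26, Lemma 3.4]. We need a version for measures that are not assumed to be finite.

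**Lemma 4.2.** *Let $f$ be integrable and of bounded variation. Every $p$-minimal arch measure with flux $f$ has the same mass as $\operatorname{Exc}(f)$. If $M_n$ is $p_n$-minimal with flux $f$ and $p_n\to1^-$, then $\|M_n-\operatorname{Exc}(f)\|\to0$.*

*Proof.* Let $M$ be $p$-minimal with flux $f$.

*Step 1: arches do not cross.* Exchanging the end points of equal masses of arches does not change the flux. As in the swapping lemma [Ju19, Lemma 2.1], any two arches in the support of $M$ therefore satisfy
$$|y-x|^p+|y'-x'|^p\le|y'-x|^p+|y-x'|^p.$$
For crossing arches of the same orientation this fails by strict concavity. For arches of opposite orientations that cross or span the same interval, it fails because the exchange shortens both. So the open intervals $I_\gamma$ spanned by distinct arches $\gamma$ of the support are disjoint or strictly nested.

*Step 2: levels.* For $\gamma=(x,y)$ let $\operatorname{sgn}\gamma$ be the sign of $y-x$. For $\omega\in[0,1]$, define the level
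$$H(\gamma,\omega)=\int_{\{I_{\gamma'}\supsetneq I_\gamma\}}\operatorname{sgn}\gamma'\,M(d\gamma')+\omega\,M(\{\gamma\})\operatorname{sgn}\gamma .$$
For almost every $z$, the arches over $z$ have finite mass $\Theta$. They are totally ordered by inclusion. List them from the outermost to the innermost according to cumulated mass $\vartheta\in[0,\Theta]$, using $\omega$ inside the atoms.

In this coordinate $M\otimes d\omega$ is Lebesgue measure. Moreover $H$ is Lipschitz, with $H'=\operatorname{sgn}\gamma$, $H(0)=0$ and $H(\Theta)=f(z)$. So for bounded Borel $g$,
$$\iint\mathbf 1_{z\in I_\gamma}\,g(H)\operatorname{sgn}\gamma\,dM\,d\omega=\int_0^\Theta g(H)H'\,d\vartheta=\int g(h)\chi_h(z)\,dh,$$
where $\chi_h=\mathbf 1_{\{f>h\}}$ for $h>0$ and $\chi_h=-\mathbf 1_{\{f<h\}}$ for $h<0$.

In particular, the part of $M$ with level in a null set has zero flux, and vanishes by minimality. Disintegrating the finite measure $\ell^pM\otimes d\omega$ along $H$, we can thus write $M=\int M^h\,dh$, where $M^h$ has flux $\chi_h$ for almost every $h$. Now
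$$\iint\ell^p\,dM^h\,dh=D_p(f)\le\int D_p(\chi_h)\,dh\le\iint\ell^p\,dM^h\,dh,$$
so almost every $M^h$ is $p$-minimal.

*Step 3: one level.* Let $(x_j,y_j)$, $j\le i(h)$, be the excursion arches of level $h$, and $\Gamma$ the set of their $2i(h)$ end points. Consider the assignment problem from the $x_j$ to the $y_j$ with cost $\ell^p$. Let $w$ be its value and $u:\Gamma\to\mathbf R$ a Kantorovich potential. For every extension of $u$ to $\mathbf R$ that is $p$-Hölder with constant $1$, approximation by test functions gives
$$\int(u(y)-u(x))\,dM^h=\sum_j(u(y_j)-u(x_j))=w\ge D_p(\chi_h)=\int\ell^p\,dM^h .$$
So every arch of the support of $M^h$ is *tight*, meaning that $u(y)-u(x)=\ell^p$. By strict subadditivity of $\ell^p$, no tight arch starts where another one ends.

For the extension $\min_{a\in\Gamma}(u(a)+|\cdot-a|^p)$, every point outside $\Gamma$ is the end of a tight arch. Hence the arches of $M^h$ start in $\Gamma$. The extension $\max_{a\in\Gamma}(u(a)-|\cdot-a|^p)$ shows likewise that they end in $\Gamma$.

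The two marginals of $M^h$ are mutually singular, and their difference is fixed by the flux. They are therefore $\sum\delta_{x_j}$ and $\sum\delta_{y_j}$. So $M^h$ is an optimal plan for the assignment problem, and $\|M\|=\int i(h)\,dh=\|\operatorname{Exc}(f)\|$.

For $p=1$ the matching $x_j\mapsto y_j$ is the only optimal one, because any other has an arch over a gap between two excursions. There are finitely many matchings, so it remains the only optimal plan for $p$ close to $1$. Thus, for almost every $h$, $M_n^h=\sum_j\delta_{(x_j,y_j)}$ for large $n$. Dominated convergence, with the bound $2i(h)$, ends the proof. ∎

Combine this with Lemmas 3.1 and 4.1, and use dominated convergence in $t$. For $p_n$-optimal lifts $P_n$ with $p_n\to1^-$, we obtain
$$\|N_{P_n}\|=L_0\quad\text{for every }n,\qquad\|N_{P_n}-\mathcal N\|\to0.\tag{4.1}$$

### 4.2. Markov lifts with the least number of jumps

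For a partition $R$, put $\delta(R)=L_0-\sum_kW_0(\mu_{t_{k-1}},\mu_{t_k})$. It decreases under refinement and has infimum $0$. For a lift $P$, we write:

* $P_R$ for the law of $(X_t)_{t\in R}$;
* $P^k$ for the off-diagonal part of the law of $(X_{t_{k-1}},X_{t_k})$;
* $N_P^k$ for the arch measure $N_P(]t_{k-1},t_k]\times\cdot)$.

**Lemma 4.3.** *Let $P$ and $Q$ be pure jump lifts with $\|N_P\|=\|N_Q\|=L_0$. Then*
$$\sum_k\|P^k-N_P^k\|\le3\delta(R).\tag{4.2}$$
*If $P_R$ and $Q_R$ are Markov, then*
$$\|P_R-Q_R\|\le2\sum_k\|P^k-Q^k\|\le2\|N_P-N_Q\|+12\,\delta(R).\tag{4.3}$$
*If $P$ and $Q$ are Markov, then $\|P-Q\|\le2\|N_P-N_Q\|$.*

*Proof.* Let $n_k$ be the number of jumps in $]t_{k-1},t_k]$. A path with $n_k\le1$ contributes equally to $P^k$ and $N_P^k$. Otherwise its two contributions differ by at most $n_k+1\le3(n_k-1)$. Moreover
$$\mathbb E(n_k-1)^+=\mathbb En_k-P(n_k\ge1)\le\mathbb En_k-W_0(\mu_{t_{k-1}},\mu_{t_k}).$$
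Summing over $k$ gives (4.2).

For (4.3), replace the transition kernels of $P_R$ by those of $Q_R$, one at a time. The marginals never change. So the $k$-th replacement moves the law by at most the distance between the laws of $(X_{t_{k-1}},X_{t_k})$, which is at most $2\|P^k-Q^k\|$. Then apply (4.2). The last claim follows by taking increasing partitions with dense union and $\delta\to0$. ∎

### 4.3. Proof of Theorem 0.3

**Proof of $1\Leftrightarrow3$.** The Main Theorem gives $1\Rightarrow3$. Conversely, let $P$ be an excursion lift and $Q$ a $p$-optimal lift. Write $N_Q\wedge\mathcal N=w\mathcal N$, with $0\le w\le1$. Let $P'\le P$ be obtained by weighting each path by the product of $w$ over its jumps. Then $N_{P'}\le w\mathcal N\le N_Q$, and
$$\|P-P'\|\le\int(1-w)\,d\mathcal N\le\|N_Q-\mathcal N\|.$$

Up to normalization, the marginals of $P-P'$ form a curve. Its flux is that of $\mathcal N-N_{P'}$, hence also that of the positive measure $N_Q-N_{P'}$. By Lemma 2.2, its $L_p$ length is at most $\int\ell^p\,d(N_Q-N_{P'})$. Let $P''$ be a $p$-optimal lift of this curve, with the mass of $P-P'$.

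Then $P'+P''$ is a lift of $(\mu_t)$ with $\mathbb EV_p\le\int\ell^p\,dN_Q=L_p$, so it is $p$-optimal. Its distance to $P$ is at most $2\|N_Q-\mathcal N\|$, which tends to $0$ as $p\to1^-$ by (4.1).

**Proof of $2\Leftrightarrow3$.** By [Ju19, Main Theorem], a plan is concentrated on a monotone set if and only if it is the excursion coupling of its marginals. The moment assumption made there can be dropped, since both properties are preserved by an increasing homeomorphism onto a bounded interval. For a finite arch measure $M$, monotonicity therefore means $M=\operatorname{Exc}(f_M)$. With Lemma 4.1 this gives $3\Rightarrow2$.

If 2 holds, then $f_{N_t}=J_t$ by Proposition 1.1, so $N_P=\mathcal N$. Then $\mathbb EV_1=\int\ell\,d\mathcal N\le L_1$, and $P$ is optimal.

**The Markov property.** Uniqueness and convergence in total variation follow from Lemma 4.3 and (4.1). For existence, let $\mathcal K$ be either the set of excursion lifts or the set of $p$-optimal lifts. It is sequentially compact, by Lemma 2.3 and, in the first case, the lower semicontinuity of $\mathbb EV_e$.

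Fix $P\in\mathcal K$. Let $P^{[R]}$ be obtained by gluing the laws of $P$ on the intervals $[t_{k-1},t_k]$, conditionally independently given the values at the junctions. It belongs to $\mathcal K$, it has intensity $N_P$, and its restriction to $R$ is Markov.

Take increasing partitions $R_n$ with dense union and $\delta(R_n)\to0$. Let $Q\in\mathcal K$ be a subsequential limit of $P^{[R_n]}$. By (4.3),
$$\big\|(P^{[R']})_{R_n}-(P^{[R_n]})_{R_n}\big\|\le12\,\delta(R_n)\qquad\text{whenever }R'\supset R_n.\tag{4.4}$$
So the restrictions of $P^{[R_n]}$ to any fixed $R_j$ converge in total variation. The argument for the first inequality in (4.3) shows that their limit $Q_{R_j}$ is the Markov chain built from its consecutive two-time laws.

For any finite set of times $S$, repeat the construction with $R_n\cup S$. By (4.4) the limit is again $Q$. Hence the restriction of $Q$ to $S$ is Markov. ∎

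## 5. Convergence of the excursion chains

For $g\in L^1(m)$ with zero integral, let $M_g=\operatorname{Exc}(f)$, where $f(z)=-\int_{]-\infty,z]}g\,dm$. This is a plan from $g^-m$ to $g^+m$. For a bounded Borel function $\varphi$, let $G(g,\varphi)$ be the second marginal of $\varphi(x)M_g(dx,dy)$ minus its first marginal. Then $G$ is positively homogeneous in $g$ and linear in $\varphi$, and
$$\|G(g,\varphi)\|\le2\int|\varphi|\,g^-\,dm.\tag{5.1}$$

In general $g\mapsto M_g$ is not continuous in total variation, so Lemma 4.3 alone does not suffice. We use the following property instead.

**Lemma 5.1.** *For fixed $\varphi$, the map $g\mapsto G(g,\varphi)$ is continuous from $L^1(m)$ to the total variation norm.*

*Proof.* Let $g_n\to g$. By (5.1) and density, we may assume that $\varphi=\mathbf 1_{]-\infty,a[}$ with $m(\{a\})=0$. The first marginals clearly converge. Write the second marginals as $\psi_nm$ and $\psi m$, with $0\le\psi_n\le g_n^+$. We have
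$$\int_{]b,\infty[}\psi_n\,dm=M_{g_n}(C^+_{a,b})\quad(b>a),\qquad\int_{]-\infty,b[}(g_n^+-\psi_n)\,dm=M_{g_n}(C^-_{b,a})\quad(b<a).$$
The primitives $f_n$ converge uniformly to $f$. By (1.4), these integrals therefore converge to the corresponding ones for $g$. Together with the bound $\psi_n\le g_n^+$, this gives $\psi_n\to\psi$ weakly in $L^1(m)$. On the atoms of $m$ the convergence is pointwise, hence strong.

If $y$ is not an atom, $f$ is continuous at $y$. An excursion ending at $y$ must then have level $f(y)$, so its starting point is determined by $y$. Hence $\psi\in\{0,g^+\}$ almost everywhere off the atoms.

Weak convergence to an extreme value is strong, as in [Vi84]. Explicitly, $\int_{\{\psi=0\}}\psi_n\,dm\to0$ and $\int_{\{\psi=g^+\}}(g_n^+-\psi_n)\,dm\to0$, and both integrands are nonnegative. ∎

**Proof of Theorem 0.4.** We may take $\tau=dt$. Then $\mathcal N=dt\,M_{\dot\rho_t}$ and $L_0=\frac12\iint|\dot\rho|\,dm\,dt<\infty$. For $t\in]t_{k-1},t_k]$, put $[t]=t_{k-1}$ and
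$$g^R_t=\frac{\rho_{t_k}-\rho_{t_{k-1}}}{t_k-t_{k-1}}.$$
As the mesh tends to $0$, $g^R\to\dot\rho$ in $L^1(dt\otimes m)$. In particular $\delta(R)\to0$.

Let $P$ be the excursion process. Fix $s$ and a Borel function $0\le\varphi_s\le1$. For $t\ge s$, let $\nu_t=\varphi_t\mu_t$, with $0\le\varphi_t\le1$, be the law of $X_t$ under $\varphi_s(X_s)P$. Both $\nu_t$ and $\mu_t$ are continuous in total variation, so $\varphi_{t'}\to\varphi_t$ in $L^1(\mu_t)$ as $t'\to t$. For almost every $t$ this convergence also holds in $L^1(|\dot\rho_t|m)$, because $\dot\rho=0$ almost everywhere on $\{\rho=0\}$.

Let $\Pi_k$ be the $k$-th transition kernel of the excursion chain, and suppose $t_{k-1}\ge s$. The common mass stays in place, so
$$\nu_{t_{k-1}}\Pi_k-\nu_{t_{k-1}}=\int_{t_{k-1}}^{t_k}G(g^R_t,\varphi_{[t]})\,dt .$$
By the Markov property of $P$, $\nu_{t_k}-\nu_{t_{k-1}}$ is the difference of the marginals of $\varphi_{t_{k-1}}(x)P^k(dx,dy)$. Using (4.2), we get
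$$\sum_{t_{k-1}\ge s}\|\nu_{t_{k-1}}\Pi_k-\nu_{t_k}\|\le6\delta(R)+\int_{[t]\ge s}\big\|G(g^R_t,\varphi_{[t]})-G(\dot\rho_t,\varphi_{[t]})\big\|\,dt.\tag{5.2}$$

The integrand is at most
$$\|G(g_t^R,\varphi_t)-G(\dot\rho_t,\varphi_t)\|+2\int|\varphi_{[t]}-\varphi_t|\,(|g_t^R|+|\dot\rho_t|)\,dm.$$
This tends to $0$ in $dt$-measure, by Lemma 5.1 and the continuity of $\varphi_t$ just noted. The integrand is also bounded by $\int(|g^R_t|+|\dot\rho_t|)\,dm$, which is uniformly integrable in $t$. So the left side of (5.2) tends to $0$.

Markov kernels contract the norm. Hence the chain, started at the first point $s'\ge s$ of $R$ from $\nu_{s'}$, has at time $t>s$ a law that converges to $\nu_t$ in total variation. Rounding $s$ to $s'$ is harmless, since the probability of moving in a single step tends to $0$ uniformly.

Now take times $s_1<s_2<\cdots$ and Borel sets $B_i$. By induction on $j$, the law of $X_{s_j}$ on the event $\{X_{s_i}\in B_i,\ i<j\}$ under the chain converges in total variation to the same measure under $P$. The induction step is the preceding paragraph, with $s=s_j$ and $\varphi_s(X_s)=P(X_{s_i}\in B_i,\ i\le j\mid X_s)$. ∎

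## 6. Examples, bibliographic comments and an open question

Where convenient, we use time intervals other than $[0,1]$.

**Example 6.1 (Heat flow).** Let $\mu_t$ be centred Gaussian with variance $t\in[1,2]$. Then $J_t(z)=\frac z{2t}\rho_t(z)$. The excursion process leaves $x$ at rate $(t-x^2)^+/(2t^2)$. It jumps to the point $y$ of the same sign with $|y|>\sqrt t$ and $y\exp(-y^2/2t)=x\exp(-x^2/2t)$. Among all processes with Brownian marginals, it has both the least expected variation and the least value of $\mathbb EV_0$.

**Example 6.2 (Chains can miss the excursion lifts).** Let $\mu_t=\frac12\big((1-t)\delta_{-2}+t\delta_2+\delta_{-t}\big)$. Then
$$J_t=\tfrac12\big(\lambda|_{]-2,2[}-\delta_{-t}\big),\qquad\mathcal N=\tfrac12\,dt\,\delta_{(-2,2)}.$$
Under an excursion lift the jumps exhaust $J^+$, and $J^-$ is carried by $\{z=-t\}$. So a path starting at $0$ ends at $-1$.

On the other hand, $F_s-F_t$ is negative on $[-t,-s[$ when $0<t-s<1$. The excursion coupling of $\mu_s$ and $\mu_t$ thus sends the middle particle to $2$ with probability $t-s$. Along any partitions with vanishing mesh, the probability that the chain started at $0$ ends at $-1$ tends to $\exp(-1)$.

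**Example 6.3 ($L_0<\infty$ does not suffice in Theorem 0.4).** For $t\in[0,1]$, let
$$\mu_t=\mu_{2-t}=(1-t)\lambda|_{[-2,-1]}+\lambda|_{[0,t]}.$$
This curve is Lipschitz in total variation and has bounded densities. For $s<t\le1$, the moving part of the excursion coupling sends $-1-u$ to $s+u(t-s)$, where $u\in[0,1]$.

Fix $\beta\in[0,1[$. Partition $[0,1]$ by the points $k/n$, and $[1,2]$ by the points $2-(k+\beta)/n$. Outside an event of probability at most $1/n$, a particle starting at $-1-u$ ends at $-1-u'$, where $u'=u-\beta\bmod1$. So each $\beta$ gives a different limit. None of them is the excursion process, under which $X_0$ and $X_2$ are independent.

**Example 6.4 (Finiteness of all $L_p$, $p>0$, does not give Markov uniqueness).** Let $\xi$ have an atomless law on a compact set $\Gamma\subset]0,1[$ with $\lambda(\Gamma-\Gamma)=0$. Let $\epsilon$ be an independent uniform sign. Put $g(0)=0$ and $g=\beta2^{-n}$ on $]2^{-n-1},2^{-n}]$. We choose $\beta\in]0,1/10[$ so that the sets $\Gamma\pm\beta2^{-n}$ are pairwise disjoint, which holds for almost every $\beta$. Consider the càdlàg versions of
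$$X_t=\xi+\epsilon\,g(|t-\xi|),\qquad Y_t=\xi+\epsilon\operatorname{sgn}(t-\xi)\,g(|t-\xi|).$$

They have the same marginals and different laws, and $\mathbb EV_p<\infty$ for all $p>0$. At any fixed time the position almost surely determines $(\xi,\epsilon)$, so both are Markov.

The arches that can be used at time $t$ come in pairs, one pair within distance $2^{-n}/5$ of each point $t\pm2^{-n}$. They span intervals that are separated from one another. So the upward and downward fluxes do not cancel, and $N_t=\operatorname{Exc}(J_t)$. Both processes are excursion lifts.

**Remark 6.5 (Two marginals).** If $\mu_t=\mu$ for $t<1/2$ and $\mu_t=\nu$ for $t\ge1/2$, then $p$-optimal lifts are just $p$-optimal plans. We are back in the setting of [Ju19]. In this case Theorem 0.3 improves the weak convergence of [Ju19, Corollary 0.2] to convergence in total variation.

**Remark 6.6 (Related results).** For stochastically ordered marginals, (1.4) is equivalent to the formula for the joint distribution function in [NW20, Corollary 2.4], where earlier sources are also given.

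Corollary 0.2 has a static precursor. Aliaga, Pernecká and Smith [APS23, Section 3] characterized the functions in $L^1(\mathbf R)$ that are series of multiples of indicators of intervals without cancellation, by a condition on their positive and negative parts. The Main Theorem shows that such decompositions of the flux are realized by a process with the prescribed marginals.

Under a martingale constraint, Hobson [Ho15] minimized the expected variation for a class of marginals. Juillet [Ju18] studied chains of curtain couplings, whose limits can also depend on the partitions.

**Remark 6.7 (An open question).** Suppose that $L_0=\infty$ and $L_q<\infty$ for some $q\in]0,1[$. The Main Theorem shows that all $L^{1^-}$ limits are excursion lifts. We do not know whether every excursion lift is such a limit.
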